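# As Slow As It Gets: The Time Needed to Reach the Safety Level in Multi-Stage Games with a Reset

Claude

*Autonomous unpublished manuscript*

**Keywords:** *stochastic games; safety level; imperfect monitoring*

**Abstract.** We determine how long it can take to get within $\epsilon$ of the long-run safety level of a multi-stage game with $N$ states, $m$ actions and a reset. One explicit game is the slowest of all at every horizon. For $N\ge3$, the worst-case learning time in an unknown game is about $((m-1)/\epsilon)^{2^{N-1}}$. Our upper and lower bounds match up to polylogarithmic factors, whether or not the opponent's actions are observed.

## 1 Introduction

Kuminov and Tennenholtz [7] study an agent who plays an unknown multi-stage game, never sees the opponent's actions, and can always reset the game. They first ask it to attain the long-run safety level $V_1$. They abandon this goal because a chain of matching-pennies games delays it for about $2^N$ rounds. Instead they attain $V(T)$, the safety level of policies that reset after every $T$ steps. Later work [11, 8] gives better rates without their genericity assumption, but also takes the horizon as given.

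This leaves a question about the benchmark itself. How much of $V_1$ can be lost by settling for $V(T)$, and how long does the original goal actually take?

Without a reset, the required horizon can be $2^{m^{\Omega(N)}}$ [5], but those examples rely on irreversible mistakes. Two other works come closer. Chatterjee and Ibsen-Jensen [3] consider games in which the maximal payoff can be secured almost surely. They show that the inverse of the smallest probability needed by a stationary $\epsilon$-optimal strategy is, in the worst case, between $(1/\epsilon)^{2^{\Omega(N)}}$ and $(Nm/\epsilon)^{N^{O(N)}}$. Our example builds on their variant of matching pennies. Boros et al. [2] use quadratically growing gaps between potentials to test whether all states have nearly the same value. Neither work gives a sharp horizon or treats learning. Slowest instances have been identified for turn-based reachability games [6].

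We give three results, in terms of an explicit number $\Lambda\approx\frac1{m-1}\left(\frac{m-1}{\epsilon}\right)^{2^{N-1}}$.

- A matching-pennies chain with one extra action for the opponent minimizes $V(T)/V_1$ exactly, for every $T$.
- The worst-case horizon needed for $V(T)\ge(1-\epsilon)V_1$ lies between $\Lambda$ and $O(\Lambda\log\Lambda)$. So a reset removes the number of actions from the exponent, but a double exponential remains.
- For $N\ge3$, the worst-case time to learn $V_1-\epsilon$ is $m\Lambda$, up to factors polylogarithmic in $\Lambda$.

The last result needs its own algorithm. Applying the episodic bound of [8] directly at the required horizon $T$ would cost a fourth power of $T$.

## 2 The setting

**Definition 1.** *A game has a set $S$ of $N\ge2$ states, one of which is $start$. The agent's actions (rows) are $X_1=\{1,\dots,m\}\cup\{reset\}$, with $m\ge2$. The opponent has any finite set of actions (columns). Actions $i,j$ in state $s$ pay the agent $U_s(i,j)\in[0,1]$ and lead to state $f(s,i,j)$. The action $reset$ always pays $0$ and leads to $start$.*

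A game is *generic* if the payoffs within each non-reset row are distinct. Our upper bounds do not assume this. The opponent knows the game, the agent's policy and the entire past, but not the agent's current random draw.

For $h:S\to\mathbb R$, define
$$(\Psi h)(s)=\operatorname{val}\big[U_s(i,j)+h(f(s,i,j))\big]_{i,j},$$
where val is the value of a matrix game. The map $\Psi$ is monotone and commutes with adding constants. The reset row of this matrix is constant, so some optimal mixed action either is $reset$ or avoids it. We always choose such an action. Its support has at most $m$ rows.

The optimal total payoff over $T$ steps is $W_T=\Psi^T0$, and $V(T)=W_T(start)/(T+1)$. The safety level $V_1$ is the supremum of the lower limits of expected average payoff that an informed agent can guarantee. By the theorem of Mertens and Neyman [9], $V_1=\lim_T W_T(start)/T$.

We call $h$ a *potential with drift $g$* if $\Psi h\ge h+g$. Parts (a) and (b) below are standard (see e.g. [1]).

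**Lemma 1** (Potentials).

*(a) If $h$ has drift $g$, then $W_T\ge gT+h-\max h$.*

*(b) If $T\ge1$ and $W_T\ge gT$ in all states, then $h=\max_{0\le\tau<T}(W_\tau-g\tau)$ has drift $g$, and $0\le h\le(1-g)(T-1)$.*

*(c) Every $g<V_1$ is the drift of some potential.*

*Proof.* (a) Apply $\Psi^T$ to $0\ge h-\max h$.

(b) Monotonicity gives $\Psi h\ge g+\max_{1\le\tau\le T}(W_\tau-g\tau)$. This is at least $g+h$, because $W_T-gT\ge0=W_0$. The upper bound follows from $W_\tau\le\tau$.

(c) Choose $T$ with $V(T)\ge g$. By resetting first, $W_{T+1}(s)\ge W_T(start)\ge g(T+1)$ for every $s$. Apply (b). □

### 2.1 Known game

The *ladder* has states $1,\dots,N$, starts at $1$, and has columns $0,\dots,m$. In state $N$, every non-reset row pays $1$ and stays. In a state $t<N$:

- if $i=j$, the payoff is $0$ and the next state is $t+1$;
- if $(i,j)=(1,0)$, the payoff is $1$ and the state remains $t$;
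- otherwise, the payoff is $0$ and the next state is $1$.

For $m=2$, with entries (payoff, next state), state $t$ is as follows.

| | 0 | 1 | 2 |
|---|---|---|---|
| **1** | $1,\ t$ | $0,\ t+1$ | $0,\ 1$ |
| **2** | $0,\ 1$ | $0,\ 1$ | $0,\ t+1$ |
| **reset** | $0,\ 1$ | $0,\ 1$ | $0,\ 1$ |

Put $k=m-1$ and
$$\mu(a,b)=\left(\frac1{\min(a,b)}+\frac kb\right)^{-1},$$
with $\mu(a,b)=0$ if $\min(a,b)\le0$. This function is nondecreasing in both arguments and 1-Lipschitz in $a$. In the ladder, every nondecreasing $w$ satisfies $(\Psi w)(N)=w(N)+1$ and
$$(\Psi w)(t)=w(1)+\mu\big(w(t)+1-w(1),\ w(t+1)-w(1)\big)\qquad(t<N).\tag{1}$$
Indeed, call the two arguments $a$ and $b$. Guaranteeing $w(1)+v$ with $v>0$ is equivalent to putting probability at least $v/\min(a,b)$ on row 1 and at least $v/b$ on each of rows $2,\dots,m$.

Write $w_T$ for the ladder's $W_T$. By (1) and induction, each $w_T$ is nondecreasing, and $w_T(N)=T$.

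Fix $0<\epsilon<1/2$ and define
$$d_1=0,\qquad d_{t+1}=\frac k\epsilon(d_t+1)(d_t+1-\epsilon),\qquad\Lambda=\frac{d_N}{\epsilon}.$$
Then
$$d_{t+1}\ge(d_t+1)^2,\qquad\mu(d_t+1,d_{t+1})=d_t+1-\epsilon.\tag{2}$$
So $t\mapsto d_t$ has drift $1-\epsilon$ in the ladder. Since $\epsilon$ is arbitrary, the ladder has $V_1=1$.

The numbers $z_t=kd_t/\epsilon$ satisfy $z_{t+1}=(z_t+k/\epsilon)(z_t+k/\epsilon-k)$. Thus each step at least squares $z_t$ and at most squares $z_t+k/\epsilon+1$, which gives
$$\left(\frac k\epsilon-k\right)^{2^{N-1}}\le k\Lambda\le\left(\frac k\epsilon+1\right)^{2^{N-1}}.$$

We also use $\epsilon'=(1-2^{-N})\epsilon$ and the corresponding sequence $d'_t$. Let $\kappa=\epsilon/\epsilon'$, and note that $1-\epsilon'\le\kappa(1-\epsilon)$. If $d'_t\le\rho d_t$ with $\rho\ge\kappa$, then $d'_{t+1}\le\kappa\rho^2d_{t+1}$. Hence
$$d'_t\le\kappa^{2^t-1}d_t\le e\,d_t\qquad(t\le N).\tag{3}$$

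**Theorem 1.** *In every game, $W_T(start)\ge V_1\,w_T(1)$ for all $T$. That is, for given $N$ and $m$, the ladder minimizes $V(T)/V_1$ at every horizon.*

The proof rests on a fact about matrices.

**Lemma 2** (One step). *Let $Q$ be a nonnegative matrix, and let $x$ be a mixed action with support $I$, where $|I|\le m$. Suppose every column $j$ satisfies $\sum_ix_iQ_{ij}\ge a$ or $\max_{i\in I}Q_{ij}\ge b$. Then $\operatorname{val}Q\ge\mu(a,b)$.*

Informally, the agent follows $x$ but keeps enough weight on each row to punish the columns that contain a large entry.

*Proof.* We may assume $0<a\le b$. Let $v=\mu(a,b)$, and give row $i\in I$ the weight $v/b+(v/a-v/b)x_i$. These weights sum to at most $v/a+kv/b=1$. Each is at least $v/b$ and at least $vx_i/a$. So every column yields at least $v$. □

*Proof of Theorem 1.* Take $0<g<V_1$ and divide all payoffs by $g$. By Lemma 1(c), the rescaled game has a potential $h$ with drift $1$. Number the states so that $h(s_1)\le\dots\le h(s_N)$. We prove by induction on $T$ that, in the rescaled game,
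$$W_T(s_r)\ge w_T(t)-\big(h(s_t)-h(s_r)\big)\qquad\text{for all }r\le t.\tag{4}$$
This is clear for $T=0$, and for $t=N$ it is Lemma 1(a). Note that (4) includes $W_T(s_q)\ge w_T(q)$ for every $q$.

Assume (4) for $T$, and fix $r\le t<N$. Put
$$\Delta=h(s_t)-h(s_r),\qquad a=w_T(t)+1-w_T(1),\qquad b=w_T(t+1)-w_T(1).$$
The matrix $Q_{ij}=U_{s_r}(i,j)+W_T(f(s_r,i,j))-w_T(1)$ is nonnegative. Let $x$ be optimal for $(\Psi h)(s_r)$, and consider a column $j$.

If some row in the support of $x$ leads to a state $s_q$ with $q>t$, its entry is at least $b$. Otherwise (4) applies to all successors under $x$, and
$$\sum_ix_iQ_{ij}\ge\big(h(s_r)+1\big)+w_T(t)-h(s_t)-w_T(1)=a-\Delta.$$
Lemma 2 and (1) now give
$$W_{T+1}(s_r)\ge w_T(1)+\mu(a-\Delta,b)\ge w_{T+1}(t)-\Delta.$$
This proves (4). In the original game we get $W_T(start)\ge g\,w_T(1)$. Let $g\uparrow V_1$. □

**Theorem 2.** *In the ladder, no policy guarantees an expected average payoff of $1-\epsilon$ over $T$ rounds if $1\le T\le\Lambda$. In every game, $V(T)\ge(1-\epsilon)V_1$ for all $T\ge2^{N+2}\Lambda$.*

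To see why the heights are squared, suppose state $t$ is worth $d_t$ more than the start. Against column 0, the agent can afford rows $2,\dots,m$ only with total probability about $\epsilon/d_t$. A column $j\ge2$ then almost surely knocks it down. To compensate, the rare match must be worth about $kd_t^2/\epsilon$.

*Proof.* Suppose $w_T(1)\ge(1-\epsilon)T$. Lemma 1(b) gives a nondecreasing potential $h$ with drift $1-\epsilon$. Put $a_t=h(t)-h(1)$. By (1), $\mu(a_t+1,a_{t+1})\ge a_t+1-\epsilon$, so
$$\frac1{a_t+1}+\frac k{a_{t+1}}\le\frac1{a_t+1-\epsilon}.$$
Inductively $a_t\ge d_t$. Hence $\epsilon(T-1)\ge a_N\ge d_N$, and $T>\Lambda$.

Now let $T\ge2^{N+2}\Lambda$. Lemma 1(a) for the potential $d'$, together with (3), gives
$$w_T(1)\ge(1-\epsilon')T-e\,d_N\ge(1-\epsilon)T+(4-e)d_N\ge(1-\epsilon)(T+1).$$
Apply Theorem 1. □

### 2.2 Unknown game

The agent now knows only $S$, $X_1$ and the rules in Definition 1. Under *imperfect monitoring* it observes the states and its own actions and payoffs. Under *perfect monitoring* it also observes the opponent's actions. Its goal is an average payoff of at least $V_1-\epsilon$, counted from the first round.

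**Theorem 3.** *Let $1\le l<m\Lambda/2$. For every learning policy, even with perfect monitoring, there are a generic game and an opponent for which the expected average payoff over $l$ rounds is less than $V_1-\epsilon$.*

The idea is to make the agent climb the ladder once for each action that it tries at the top.

*Proof.* Draw $i^*$ uniformly from $\{1,\dots,m\}$. Change state $N$ of the ladder so that every row other than $i^*$ pays $0$ and leads to state $1$. The safety level is still $1$.

In a state $t<N$, let $v=d_t+1-\epsilon$. The opponent plays column $0$ with probability $v/(d_t+1)$, and each of columns $2,\dots,m$ with probability $v/d_{t+1}$. These sum to one by (2). In state $N$ it plays column $0$.

Let $p$ be the probability that the agent plays $i^*$ in state $N$ within $l$ rounds. Let $\tau$ be the number of rounds before this first happens, with $\tau=l$ if it does not. Let $F$ be the number of these $\tau$ rounds played in state $N$.

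For a round with payoff $u$ that moves from $t$ to $t'$, consider $u+d_{t'}-d_t$. Its conditional mean is at most $1-\epsilon$ when $t<N$, and it equals $-d_N$ in each of the $F$ failed attempts. Summing over the first $\tau$ rounds, and bounding later payoffs by $1$, gives
$$l-\mathbb E[\text{total payoff}]\ge\epsilon\,\mathbb E\tau+d_N(\mathbb EF+p).$$

Here $\mathbb EF+p$ is the expected number of attempts, including the successful one. Fix all randomness except $i^*$. Suppose the agent would try $J$ distinct non-reset rows at the top if every attempt failed. Then it succeeds with probability $J/m$, and its expected number of attempts is at least
$$\frac{1+\dots+J+(m-J)J}{m}\ge\frac J2.$$
So $\mathbb EF+p\ge pm/2$. The shortfall is therefore at least $(1-p)\epsilon l+pm\,d_N/2\ge\epsilon l$.

Since $l<m\Lambda/2$, continuity lets us run this argument with some $\tilde\epsilon>\epsilon$. Finally, replace each non-reset payoff $u$ in column $j$ by $(1-\xi)u+\xi(j+1)/(m+1)$, where $0<2\xi<\tilde\epsilon-\epsilon$. This makes the game generic, reveals nothing new under perfect monitoring, and changes all payoffs and $V_1$ by at most $\xi$. Some value of $i^*$ gives the required game. □

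## 3 The algorithm

From now on $N\ge3$. The algorithm is built on three ideas.

- Learning with a potential of range $D$ takes about $D^2/\epsilon^2$ rounds. Taking $D=d_N$ would be far too slow. Taking $D\approx d_{N-1}$ is affordable, because $kd_{N-1}^2/\epsilon^2\approx\Lambda$.
- At most one state needs a potential much larger than $d_{N-1}$. That state is a *haven*, where the agent can stay forever and earn nearly $V_1$. We test for havens separately.
- The agent keeps a target payoff and a set of candidate potentials. Outside the haven tests, each significant shortfall eliminates a $1/N$ fraction of the candidates.

Finite sets of candidate value tables also appear in [8]. Our elimination step adapts the balanced points of Chen, Li and Yannakakis [4].

We use Exp3-IX [10, Theorem 1] with its time-varying parameters. It has the following guarantee, with an absolute constant $c_0$. Suppose there are at most $M$ arms, whose losses in $[0,1]$ are chosen by an adaptive adversary. For each $n$ and $\rho\in(0,1)$, with probability at least $1-\rho$, the regret over the first $n$ rounds is at most $c_0\sqrt{Mn}\ln(2M/\rho)$.

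Given $0<\delta<1/2$, set
$$M=m+1,\qquad\eta=2^{-N}\epsilon/6,\qquad D=d'_{N-1}+M/\eta,\qquad R=2D+1.$$
Let $\mathcal H_0$ consist of the functions $S\to\{0,\eta,2\eta,\dots\}$ whose $t$-th smallest value is at most $d'_t$ for $t<N$, and whose largest value is at most $D$. Put
$$P=2NM+\lceil N\ln|\mathcal H_0|\rceil+1,\qquad\lambda_n=\ln\frac{12MNPn^2}{\delta},\qquad B(n)=(c_0+7)R\sqrt{Mn}\,\lambda_n,$$
and $B(0)=0$.

A function $h$ is *balanced* for a set $\mathcal H$ if $\max h-\min h\le D$ and every state maximizes $\phi-h$ for at least $|\mathcal H|/N$ members $\phi\in\mathcal H$. Ties count for all maximizing states.

Play is divided into phases, each with a fixed target $g$ and a fixed function $h$. A round that pays $u$ and moves from $s$ to $s'$ has *score* $u+h(s')-h(s)\in[-D,D+1]$.

The action in state $s$ is chosen by a *bandit* assigned to $s$, which has a given set of rows. On its $n$-th call it does the following.

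- With probability $\min(1,\sqrt{M/n})$ it *explores*. It plays a uniformly random row from its set, and its copy of Exp3-IX receives loss $0$ on all rows.
- Otherwise it follows Exp3-IX, with loss $(D+1-\text{score})/R$.
- It then raises an *alarm* if the total score of its $n$ calls is below $ng-B(n)$.

The algorithm is as follows.

```
For g = 1, 1−η, 1−2η, ...
  H := H_0;  A_s := X_1 for every state s
  While H is nonempty
    Let z be the current state
    If A_z is nonempty                          // test phase
      h := 0; start a new bandit at z with rows A_z
      Play until an alarm or a change of state
      If there was an alarm, A_z := ∅
      Otherwise remove the last row played from A_z
    Else                                        // main phase
      Let h be balanced for H
      Start a new bandit with rows X_1 at every state
      Play until an alarm, or until reaching a state s with A_s nonempty
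      If the bandit of a state s raised an alarm
        Remove from H every φ such that s maximizes φ − h
```

## 4 The analysis

**Theorem 4.** *Let $N\ge3$. There is $\hat l=O\big(m\Lambda\log^c(\Lambda/\delta)\big)$, where $c$ and the implied constant are absolute, such that the following holds under imperfect monitoring, in every game and against every opponent. With probability at least $1-\delta$, the algorithm's average payoff over the first $l$ rounds is at least $V_1-\epsilon$ for all $l\ge\hat l$. If $\delta\le\eta$, the same bound holds in expectation.*

We may assume $V_1>\epsilon$. The first two lemmas show that $\mathcal H_0$ contains a suitable candidate.

**Lemma 3** (Compression). *For $0<g<V_1$, there is a nonnegative potential with drift $(1-\epsilon')g$ whose $t$-th smallest value is at most $d'_t$ for all $t$.*

Informally, we cut the heights down to those of the ladder. A column that exploits a cut must still offer the agent a large rise.

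*Proof.* Rescale the payoffs, and choose $h$ and the order of the states, as in Theorem 1. Define $\tilde h(s_1)=0$ and
$$\tilde h(s_{t+1})=\min\{\tilde h(s_t)+h(s_{t+1})-h(s_t),\ d'_{t+1}\}.$$
This sequence is nondecreasing, and its gaps are no larger than those of $h$.

Fix $t$. If $\tilde h(s_q)<d'_{t+1}$, then
$$\tilde h(s_q)-\tilde h(s_t)\ge h(s_q)-h(s_t).$$
For $q\le t$ this holds because gaps can only shrink. For $q>t$ it holds because none of the caps $d'_{t+1},\dots,d'_q$ was reached.

Let $x$ be optimal for $(\Psi h)(s_t)$. In the matrix defining $(\Psi\tilde h)(s_t)$, each column therefore either yields at least $\tilde h(s_t)+1$ against $x$, or has an entry of at least $d'_{t+1}$ in the support of $x$. By Lemma 2 and (2),
$$(\Psi\tilde h)(s_t)\ge\mu(d'_t+1,d'_{t+1})-\big(d'_t-\tilde h(s_t)\big)=\tilde h(s_t)+1-\epsilon'.$$
Since $g\le1$, the potential $g\tilde h$ works in the original game. □

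Put $g^*=V_1-\epsilon'-2\eta$.

**Lemma 4** (Haven). *There are $h^*\in\mathcal H_0$, mixed actions $x_s$, and a set $Z$ of at most one state, such that:*

*(i) if $s\notin Z$ and no row leads from $s$ to $Z$ against column $j$, then*
$$\sum_ix_s(i)\big[U_s(i,j)+h^*(f(s,i,j))-h^*(s)\big]\ge g^*;$$

*(ii) if $z\in Z$, then against every column, $x_z$ surely stays in $z$ and has expected payoff at least $g^*$.*

Rows that risk a very long fall must be so rare that they can be dropped. This step follows [2, Lemma 6].

*Proof.* Lemma 3 with $g=V_1-\eta$ gives a potential $h$ with drift at least $g^*+\eta>0$. Let $x_s$ be optimal for $(\Psi h)(s)$. Let $Z=\{s:h(s)>D\}$, which has at most one element. Let $h^*$ be $\min(h,D)$, rounded down to multiples of $\eta$. Rounding costs at most $\eta$, which proves (i).

Let $z\in Z$. Since $h$ is maximal at $z$, the action $x_z$ earns at least $g^*+\eta$ against every column. Leaving $z$ lowers $h$ by more than $M/\eta$, while payoffs are at most $1$ and the drift is positive. So any row that leaves $z$ against some column has probability less than $\eta/M$. These rows have total probability less than $\eta$. Moving that probability to a remaining row gives (ii). □

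**Lemma 5** (Balance). *Every nonempty $\mathcal H\subseteq\mathcal H_0$ has a balanced function, computable by linear programming. At most $P$ phases are started with any one target.*

*Proof.* The convex piecewise linear function
$$\frac1{|\mathcal H|}\sum_{\phi\in\mathcal H}\max_s\big(\phi(s)-h(s)\big)+\frac1N\sum_sh(s)$$
is nonnegative, so it has a minimizer $h$. Let $\pi_s$ be the fraction of members $\phi$ for which $s$ maximizes $\phi-h$. Lowering $h(s)$ by a small $\xi>0$ changes the function by $\xi(\pi_s-1/N)$. Hence $\pi_s\ge1/N$. Any $\phi$ counted in $\pi_s$ shows that $h(s)-h(s')\le\phi(s)-\phi(s')\le D$ for all $s'$.

Each completed test phase shrinks a set $A_z$, so there are at most $NM$ test phases. A main phase that ends without an alarm is followed by a test phase. One that ends with an alarm multiplies $|\mathcal H|$ by at most $1-1/N$, which can happen at most $\lceil N\ln|\mathcal H_0|\rceil$ times. At most one main phase never ends. □

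Let $\bar g$ be the largest target that is at most $g^*$. Then $\bar g>g^*-\eta>0$.

**Lemma 6** (Correctness of elimination). *With probability at least $1-\delta$, the target never falls below $\bar g$.*

At a state that maximizes $h^*-h$, every move scores at least as well under $h$ as under $h^*$. The opponent can hurt the agent there only with columns that expose the haven, and exploration soon takes advantage of those.

*Proof.* At most $NP$ bandits are started with target $\bar g$. Say that a call in a main phase is *exposed* if, against the current column, some row leads to a state $z\in Z$ with $A_z\ne\emptyset$.

Fix a bandit and $n$, and let $\rho_n=\delta/(6NPn^2)$. Pad its calls with dummy calls if there are fewer than $n$. Each of the following statements about its first $n$ calls fails with probability at most $\rho_n$.

1. *Its score regret on the non-exploring calls is at most $c_0R\sqrt{Mn}\,\lambda_n$.* This is the Exp3-IX guarantee.
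2. *At most $5\sqrt{Mn}\,\lambda_n$ calls explore.* Their number $Y$ is a sum of independent indicators with $\mathbb EY\le2\sqrt{Mn}$. So $\mathbb Ee^Y\le e^{4\sqrt{Mn}}$, and Markov's inequality applies.
3. *At most $2\sqrt{Mn}\,\lambda_n$ calls are exposed.* This is trivial for $n\le M$. Otherwise, each exposed call ends the phase with conditional probability at least $1/\sqrt{Mn}$. The phase survives $\sqrt{Mn}\,\lambda_n$ such calls with probability at most $e^{-\lambda_n}$.

Since $3NP\sum_n\rho_n<\delta$, all these statements hold together with probability at least $1-\delta$. Assume they do. By statements 1 and 2, a bandit's total score is at least that of any fixed mixed action on its rows, minus $(c_0+5)R\sqrt{Mn}\,\lambda_n$.

We show by induction over the phases with target $\bar g$ that $h^*\in\mathcal H$, and that $A_z$ contains the support of $x_z$ for $z\in Z$.

In a test phase at $z\in Z$, comparison with $x_z$ shows that there is no alarm. A row in the support of $x_z$ never leaves $z$, so it is not removed.

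In a main phase, no round is played in $Z$. Suppose $s\notin Z$ maximizes $h^*-h$. Then $h(s')-h(s)\ge h^*(s')-h^*(s)$ for all $s'$. By Lemma 4, $x_s$ scores at least $\bar g$ on every unexposed call, and it scores at least $\bar g-R$ on the others. By statement 3, the bandit of $s$ has total score at least $n\bar g-B(n)$ after $n$ calls. It raises no alarm, so $h^*$ is not removed.

Thus $\mathcal H$ never becomes empty while the target is $\bar g$. □

*Proof of Theorem 4.* Assume the event of Lemma 6. Consider any initial segment of a phase with target $g$, and let $n_s$ be its number of rounds in state $s$. No bandit raised an alarm before its last call, and that call scores at least $g-R$. The terms involving $h$ telescope. So the total payoff of the segment is at least
$$\sum_s\big(n_sg-B(n_s)-R\big)-D.$$

Put $\gamma=g-\bar g+\eta$ and $\lambda=\ln\big(MNPR/(\eta\delta)\big)$. If $B(n)>\eta n$, then $\lambda_n=O(\lambda)$. Since $\gamma\ge\eta$, it follows that
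$$\max_n\big(B(n)-\gamma n\big)=O(R^2M\lambda^2/\gamma).$$
Relative to a payoff of $\bar g-\eta$ per round, the segment therefore falls short by $O(NR^2M\lambda^2/\gamma)$.

The values of $\gamma$ are $\eta,2\eta,\dots$, at most $1/\eta+1$ in number, and each occurs in at most $P$ phases. Summing the harmonic series, the total shortfall at any time is $O(PNR^2M\lambda^3/\eta)$. So for some
$$\hat l=O\big(PN\lambda^3\cdot R^2M/\eta^2\big),$$
the average payoff at every $l\ge\hat l$ is at least
$$\bar g-2\eta\ge V_1-\epsilon'-5\eta=V_1-\epsilon+\eta.$$
The spare $\eta$ gives the bound in expectation when $\delta\le\eta$.

It remains to estimate $\hat l$. Because $N\ge3$,
$$\Lambda\ge\frac{kd_{N-1}^2}{\epsilon^2}\ge\frac{kd_2^2}{\epsilon^2}\ge\frac{k^3}{4\epsilon^4}.$$
Using $M\le3k$ and (3),
$$\frac{R^2M}{\eta^2}=O\left(\frac{4^Nkd_{N-1}^2}{\epsilon^2}+\frac{16^Nk^3}{\epsilon^4}\right)=O(16^N\Lambda).$$
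By (2), $\Lambda\ge(d_2+1)^{2^{N-2}}\ge\epsilon^{-2^{N-2}}$, so $2^N=O(\log\Lambda)$. Also by (2),
$$|\mathcal H_0|\le N!\,\eta^{-N}(D+1)\prod_{t<N}(d'_t+1)\le N!\,\eta^{-N}(D+1)^3=\Lambda^{O(1)}.$$
Hence $P=O(m\log^2\Lambda)$ and $\lambda=O(\log(\Lambda/\delta))$, which gives the stated bound. □

The bound on $|\mathcal H_0|$ also shows that the linear programs have size polynomial in the learning time.

## 5 Conclusions

The ladder gives the exact worst-case ratio between $V(T)$ and the safety level that it replaces. The corresponding relative error decays like $T^{-1/2^{N-1}}$, for any fixed number of actions. For $N\ge3$, the worst-case time to learn the safety level is $m\Lambda$ up to polylogarithmic factors. Neither genericity nor perfect monitoring improves it by more than those factors. We have not determined the exact logarithmic factors, or the learning time for two states.
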